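\documentclass[10pt,reqno,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\overline{\mathbb E}}
\newcommand{\mA}{\mathcal A}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mK}{\mathcal K}
\newcommand{\mP}{\mathcal P}
\newcommand{\mW}{\mathcal W}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\s}{\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
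\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Av}{\operatorname{Av}}

\title{The critical price of control in the mean-field limit of herding with weakly singular repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study a herd of $N$ individuals on the torus of dimension $d\ge2$, with Lipschitz interaction, nondegenerate additive idiosyncratic noise and possibly additive common noise. It is steered by one herder, who observes every individual, repels with a force of size $|x|^{-\alpha}$, and pays $\e$ times its kinetic energy.

For $0<\alpha<1$, $N\to\infty$ and $\e\to0$, we prove that the mean-field control problem approximates the discrete one for all costs if and only if $\e N^{2/\alpha}\to\infty$. When $\e N^{2/\alpha}$ has a finite positive limit, the minimal costs converge to that of a different control problem. Its Fokker--Planck equation contains an extra flux, which the herder creates by chasing single individuals. The cost of this flux is determined by a Schr\"odinger eigenvalue.

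For arbitrary $\alpha>0$, Coulomb repulsion included, and nonzero common noise, we prove a quantitative mean-field limit when $\e N\to\infty$. For $\alpha\le d-1$, we show that the limit is not uniform in $\e$.

\tableofcontents

\section{Introduction}

\emph{Model and motivations.} This paper is about the SDE-ODE system
\begin{align}
&dX_n(t)=\big\{H*\mu_N(t)(X_n(t))+K(X_n(t)-Y(t))\big\}dt+\s\,dW_n(t)+\s_0\,dB(t),\label{SDE}\\
&\frac{d}{dt}Y(t)=u(t),\qquad \mu_N(t):=\frac1N\sum_{n=1}^N\delta_{X_n(t)},\label{ODE}
\end{align}
on $\T:=\R^d/\Z^d$, $d\ge2$. The points $X_1,\dots,X_N$ form the \emph{herd} and $Y$ is the \emph{herder}. The ingredients, made precise in Assumptions \ref{ass}, are:
\begin{itemize}
\item a Lipschitz interaction $H$ within the herd;
\item a \emph{singular} repulsion $K$, equal to $K_\alpha(x):=x|x|^{-1-\alpha}$ near the origin, so that $\alpha=d-1$ is the Coulomb force;
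\item idiosyncratic noises of intensity $\s>0$ and a common noise of intensity $\s_0\ge0$;
\item a control $u$, which may use the past of every individual.
\end{itemize}
Given a \emph{price} $\e>0$, we consider the minimal cost
\begin{equation}\label{VN}
V_N(\e):=\inf_u\big\{\E[\mG(\mu_N)]+\e\,\mE(u)\big\},
\end{equation}
where
\[
\mE(u):=\frac12\E\int_0^T|u|^2dt,\qquad \mG(\mu):=\int_0^Tf(t,\mu(t))\,dt+g(\mu(T)).
\]
Replacing $\mu_N$ by the conditional law of a McKean--Vlasov process gives the mean-field value $V(\e)$. For Lipschitz kernels, this replacement was justified in \cite{FPR} without noise, in \cite{ACS} with idiosyncratic noise, and by La Scala \cite{LS} with common noise. The last paper lists singular interactions, and Coulomb ones in particular, as an open problem. We ask when the replacement is legitimate for a singular $K$, and what the correct limit is when it is not. The answer depends on the price: small $\e$ describes a herder which can afford to be much faster than the herd.

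\bigskip

\emph{Heuristics: chasing one individual.} If $\alpha\le d-1$, then $\dv K$ is bounded from below. The mean-field density therefore stays bounded whatever the herder does, and the herd cannot be gathered near a point.

A finite herd has gaps, and the herder can use them. Let $\alpha<1$, and suppose that the herder stays at distance
\[
\ell:=N^{-1/\alpha}
\]
behind one individual. This individual has mass $1/N$ and moves at speed $N$, so it carries a flux of order one. Following a Brownian path with precision $\ell$ takes an energy of order $\ell^{-2}$ per unit time. One thus expects a transition at $\e\sim N^{-2/\alpha}$, in every dimension. At this price, in the frame moving with the common noise, the herd should solve
\begin{equation}\label{FP}
\partial_t\rho=\frac{\s^2}2\Delta\rho-\dv\big(\rho\,(H*\rho+K*\nu)+j\big),\qquad j=w\nu .
\end{equation}
Here $\nu_t$ is the distribution of the rapidly moving herder. The term $K*\nu$ is the usual relaxation of a fast control, while the flux $j$ is absent from the mean-field model.

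\bigskip

\emph{Purpose and structure of the paper, and strategy of proof.} Our main result, Theorem \ref{thm:main}, proves this picture with the exact constant. Let $0<\alpha<1$, which in the plane covers all powers weaker than Coulomb. If $\e_N\to0$ and $\e_NN^{2/\alpha}\to\lambda\in[0,\infty]$, then
\[
V_N(\e_N)\longrightarrow U(\lambda)=\inf\,\E\Big[\mG+\lambda\,\frac{(\s^2+\s_0^2)^2}{2S^{2/\alpha}}\int_0^T\!\!\int_\T|w|^{2/\alpha}\,d\nu_t\,dt\Big].
\]
The infimum runs over adapted solutions of \eqref{FP}, and $S$ is the best constant in \eqref{S} below. For $\lambda=\infty$ the flux vanishes and $U(\infty)=\lim_{\e\to0}V(\e)$. For $\lambda=0$ the dynamics imposes no constraint, and
\[
U(0)=V_{\min}:=\int_0^T\min f(t,\cdot)\,dt+\min g .
\]
For every finite $\lambda$, the mean-field approximation fails for some cost.

We also obtain two results for stronger singularities. If $\s_0>0$, then for every $\alpha>0$ the approximation holds, with a rate, as long as $\e N\to\infty$ (Theorem \ref{thm:entropy}). If $\alpha\le d-1$, it is not uniform in $\e$ (Proposition \ref{prop:nonuniform}).

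Section 2 contains the assumptions and the analysis of a chase of one individual. Section 3 gives well-posedness, and Section 4 the two results just mentioned. Equation \eqref{FP} is studied in Section 5. Section 6 contains the estimates on the discrete system, and Section 7 proves the main theorem by matching lower and upper bounds.

\bigskip

\emph{Differences with other related works, and technical issues.} The setting of \cite{LS} allows several herders and multiplicative noises, which we do not treat. On the other hand, its Gr\"onwall estimates need Lipschitz kernels. Here the force on one individual is of order $N$, and at the critical price the conclusion of \cite{LS} no longer holds.

The main issue is to exclude better strategies, such as building a tight cluster and then pushing all of it. Lemma \ref{lem:cluster} bounds the square root of the number of close pairs, at every scale, by the total drift spent on the herd. It holds for arbitrary adapted drifts, and shows that only the individual nearest to the herder contributes to $j$. A second issue is that the identity of this individual keeps changing. We deal with it by a corrector which saturates when several individuals are close (Lemma \ref{lem:ito}).

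\bigskip

\emph{Open problems and future perspectives.} We do not determine the critical price for $1\le\alpha\le d-1$. At $\alpha=1$ the distance $\ell$ reaches the scale $1/N$ at which the herder can hold two individuals together, and our estimates no longer make clusters negligible. Several herders and degenerate or multiplicative noises are also left open.

\bigskip

\emph{Related Literature.} When every agent is controlled, convergence to the mean-field problem is proved in \cite{La17,DPT}, and optimal rates are obtained in \cite{Mu}. For optimality conditions with finitely many herders, see \cite{SDL}. Singular repulsion of a deterministic continuum is studied in \cite{BMN}, where obstructions to confinement already appear. Controllability of a fixed number of singularly interacting particles through one of them is proved in \cite{DG,MNR}; Proposition \ref{prop:nonuniform} is an elementary statement of the same kind. Scaling laws for herders which select individual targets are investigated numerically in \cite{LdB}.

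That feedback on finitely many particles can get around Liouville's theorem is the principle of stochastic cooling \cite{vdM}. Limits in which a bounded total drift, or one rapidly switching control, acts on many particles appear in \cite{TT,FJLN}. We are not aware of an earlier derivation of the critical price or of the limit problem above. Among our tools, the entropy argument of Section 4 adapts \cite{JW,La18}, the link between ergodic control and principal eigenvalues is classical \cite{Ho}, and our use of correctors follows the perturbed test function method \cite{Ev}.

\section{Preliminaries}

\subsection{Measures and entropy}

We identify points of $\T$ with their representatives in $[-\frac12,\frac12)^d$. We write $\mP$ for the compact space of probability measures on $\T$ with the Wasserstein distance $\mW_1$, and $\la m,\ph\ra$ for $\int\ph\,dm$. For a signed or vector measure $m$, $\|m\|$ is its total variation and
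\[
\Theta_\beta(m):=\sup_{y\in\T}\int_\T|x-y|^{-\beta}\,|m|(dx),\qquad0\le\beta<1 .
\]
Let $P_t:=e^{t\s^2\Delta/2}$. The Gaussian bound on the gradient of the heat kernel gives
\begin{equation}\label{heat}
\Theta_\beta(\dv P_tF)\le C\,t^{-(1+\beta)/2}\|F\|,\qquad0<t\le T .
\end{equation}
For a process $F$ we set $\EE[F]:=\E\int_0^TF(t)\,dt$.

We use two facts about the relative entropy. The first is the variational inequality
\begin{equation}\label{DV}
\E_P[F]\le\Ent(P|Q)+\log\E_Q[e^F]
\end{equation}
for bounded $F$. The second is F\"ollmer's bound (see \cite{Le}). If $W$ is a Brownian motion for a filtration $(\mF_t)$, $\xi$ is $\mF_0$-measurable and $v$ is progressive, then on $[0,t]$
\begin{equation}\label{Follmer}
\Ent\Big(\mathrm{Law}\big(\xi,W+\textstyle\int_0^\cdot v\,ds\big)\,\Big|\,\mathrm{Law}(\xi,W)\Big)\le\displaystyle\frac12\E\int_0^t|v|^2ds .
\end{equation}

\subsection{Assumptions on interactions, noises and controls}

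The following assumptions hold throughout the paper.

\begin{ass}\label{ass}
Let $d\ge2$, $T>0$ and $\alpha>0$.

$(i)$ (Kernels) $H\colon\T\to\R^d$ is Lipschitz, $K\colon\T\setminus\{0\}\to\R^d$ is smooth, and $K=K_\alpha$ on $\{|x|\le\frac14\}$.

$(ii)$ (Noises) $\s>0$ and $\s_0\ge0$ are constants. We set $a:=\s^2+\s_0^2$.

$(iii)$ (Initial data) $Y(0)$ is deterministic. The $X_n(0)$ are independent with law $\mu_0$, which has a positive Lipschitz density.

$(iv)$ (Costs) $f\colon[0,T]\times\mP\to\R$ and $g\colon\mP\to\R$ are continuous.

$(v)$ (Controls) A control consists of a filtered probability space, on which $(B,W_1,\dots,W_N)$ is a standard Brownian motion and the $X_n(0)$ are $\mF_0$-measurable, and of a progressive process $u$ with $\mE(u)<\infty$. A mean-field control is defined in the same way, with $B$ only.
\end{ass}

We mostly work in the frame moving with the common noise. Set
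\[
x_n:=X_n-\s_0B,\qquad y:=Y-\s_0B,\qquad Z_n:=x_n-y,\qquad\rho_N:=\frac1N\sum_n\delta_{x_n}.
\]
With $b_n:=H*\rho_N(x_n)+K(Z_n)$, we have
\begin{equation}\label{moving}
dx_n=b_n\,dt+\s\,dW_n,\qquad dZ_n=(b_n-u)\,dt+\s\,dW_n+\s_0\,dB .
\end{equation}
We write $\mG_B(\rho)$ for $\mG$ evaluated at the translates of $\rho(t)$ by $\s_0B(t)$, so that $\mG(\mu_N)=\mG_B(\rho_N)$. For $\delta\le\frac14$, $K^\delta$ is the Lipschitz kernel equal to $\delta^{-1-\alpha}x$ for $|x|<\delta$ and to $K$ elsewhere. It satisfies $|K-K^\delta|\le|x|^{-\alpha}\one_{|x|<\delta}$.

\subsection{The cost of chasing one individual}

In this subsection $\alpha<1$, and we set $p:=2/\alpha>2$. Since $\dv(z/|z|)=(d-1)/|z|$, every $\psi\in H^1(\R^d)$ satisfies
\begin{equation}\label{hardy}
(d-1)\int|z|^{-1}\psi^2\le2\|\psi\|_2\|\nabla\psi\|_2 .
\end{equation}
By H\"older's inequality, there is a best constant $S=S(d,\alpha)\in(0,\infty)$ in
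\begin{equation}\label{S}
\Big|\int_{\R^d}K_\alpha\,\psi^2\Big|\le S\,\|\nabla\psi\|_2^{\alpha}\,\|\psi\|_2^{2-\alpha}.
\end{equation}
Dilations and rotations of $\psi$ show that, for $w\in\R^d$,
\begin{equation}\label{L}
L(w):=\inf\Big\{\frac{a^2}2\|\nabla\psi\|_2^2:\ \|\psi\|_2=1,\ \int K_\alpha\psi^2=w\Big\}=\frac{a^2}2\Big(\frac{|w|}S\Big)^{p}.
\end{equation}
For a potential $q$, the top of the spectrum of $\frac{a^2}2\Delta+q$ is
\[
E(q):=\sup_{\|\psi\|_2=1}\int\Big(q\psi^2-\frac{a^2}2|\nabla\psi|^2\Big).
\]
The Legendre transform of $L$ is therefore $L^*(\xi)=E(\xi\cdot K_\alpha)$.

Fix a smooth, radial, nonincreasing function $\zeta$ on $\R^d$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. The first lemma will be used for the lower bound.

\begin{lemma}[Corrector]\label{lem:corrector}
Let $q\in C_c^\infty(\R^d)$ and $E>E(q)$. There is $\chi\in C_c^\infty(\R^d)$, $\chi\ge0$, such that
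\[
\frac a2\Delta\chi+\frac12|\nabla\chi|^2+q\le E .
\]
\end{lemma}

\begin{proof}
We have $E(q)\ge0$, so $E>0$. The operator $\mathcal L:=E-\frac{a^2}2\Delta-q$ is coercive on $H^1$. Let $\mathcal Lv=q$. Then $v$ lies in every $H^k$, so it vanishes at infinity with its derivatives. The function $h:=1+v$ solves $\mathcal Lh=E$. Testing with its negative part, which has compact support, gives $h\ge0$. At a zero of $h$ we would have $\Delta h<0$, so $h>0$.

The bounded function $\chi_0:=a\log h$ satisfies
\[
\frac a2\Delta\chi_0+\frac12|\nabla\chi_0|^2+q=E-E/h\le E .
\]
Take $\chi:=(\chi_0+\|\chi_0\|_\infty)\,\zeta(\cdot/R)$. The required inequality holds for $|z|\le R$. For $|z|\ge R$ its left-hand side tends to $0$ uniformly as $R\to\infty$.
\end{proof}

The second lemma will be used for the upper bound. Let $\mathcal S$ be the set of smooth positive $\psi$ with $\|\psi\|_2=1$ which are proportional to $e^{-|z|}$ outside a compact set. It is $H^1$-dense among the nonnegative functions with $\|\psi\|_2=1$. For $\psi\in\mathcal S$, the diffusion
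\begin{equation}\label{diffusion}
d\hat Z=a\nabla\log\psi(\hat Z)\,ds+\sqrt a\,dW
\end{equation}
has a bounded drift and is ergodic, with invariant density $\psi^2$.

\begin{lemma}[Averaging]\label{lem:ergodic}
Let $\psi\in\mathcal S$, $\ell=N^{-1/\alpha}$, $k_N(z):=N^{-1}K(\ell z)$, and let $\tau_N\ell\to\infty$. Set $\Av(F):=\tau_N^{-1}\int_0^{\tau_N}F(\hat Z_s)\,ds$. Uniformly over starting points $|z|\le\sqrt d/\ell$, and for each bounded Borel $F$,
\[
\E[\Av(|k_N|^2)]\le C,\qquad\E\Big|\Av(F)-\int F\psi^2\Big|\to0,\qquad\E\Big|\Av(k_N)-\int K_\alpha\psi^2\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Since the drift is bounded, the transition density is at most $Cs^{-d/2}e^{-c|z-z'|^2/s}$ for $s\le1$, see \cite{Ar}. Moreover $|k_N|\le C\operatorname{dist}(\cdot,\ell^{-1}\Z^d)^{-\alpha}$ and $2\alpha<d$. Hence $\E|k_N(\hat Z_s)|^2\le C\min(s,1)^{-\alpha}$ from any starting point, which gives the first claim.

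Outside a large ball, $|\hat Z|$ has drift at most $-a/2$. This ball is thus reached in mean time $O(1/\ell)=o(\tau_N)$. One time unit later, the law of $\hat Z$ has density at most $C\psi^2$. The ergodic theorem for the stationary process gives the second claim.

Finally, $k_N=K_\alpha$ on $\{\eta\le|z|\le1/\eta\}$ for large $N$. By the first two claims and the Cauchy--Schwarz inequality, the complement of this set contributes little when $\eta$ is small. This gives the third claim.
\end{proof}

\section{Well-posedness of discrete and mean-field equations}

Up to the first collision between the herder and an individual, \eqref{SDE}-\eqref{ODE} is an equation with locally Lipschitz drift and additive noise. It can therefore be solved uniquely, path by path. The next lemma, applied to each $Z_n$, shows that there are no collisions.

\begin{lemma}\label{lem:collision}
Let $Z$ solve $dZ=(K(Z)+b)\,dt+\sqrt a\,dW$ on a stochastic interval $[0,\tau)$, $\tau\le T$. Suppose that $Z(0)\ne0$ and $\int_0^\tau|b|^2dt<\infty$ almost surely. Then $\inf_{t<\tau}|Z|>0$ almost surely. If moreover $Z(0)$ has a bounded density and $\E\int_0^\tau|b|^2dt<\infty$, then $\E\int_0^\tau|Z|^{-1}dt<\infty$.
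\end{lemma}

\begin{proof}
Let $\ph\ge0$ be smooth on $\T\setminus\{0\}$ and equal to $\log\log(1/|z|)$ near $0$. Near $0$ we have $K\cdot\nabla\ph\le0$ and, since $d\ge2$, $\Delta\ph\le-|\nabla\ph|^2$. The drift of $\ph(Z)$ is thus at most
\[
C+a^{-1}|b|^2-\frac a4|\nabla\ph(Z)|^2 .
\]
Both claims follow by localization, because $\ph\to\infty$ at $0$ and $|z|^{-1}\le C(1+|\nabla\ph|^2)$.
\end{proof}

Given a deterministic continuous path $y$, the mean-field equation is
\begin{equation}\label{MKV}
dx=\{H*\rho_t(x)+K(x-y(t))\}dt+\s\,dW,\qquad\rho_t=\mathrm{Law}(x(t)),\qquad\rho_0=\mu_0 .
\end{equation}
We call $y$ \emph{regular} if the solution of \eqref{MKV} with $H=0$ almost surely does not meet $y$.

\begin{lemma}\label{lem:MF}
$(i)$ For every mean-field control, $y=Y-\s_0B$ is almost surely regular.

$(ii)$ For regular $y$, \eqref{MKV} has a unique solution. Its law $P^y$ and its marginals $\rho^y_t$ are measurable, non-anticipative functions of $y$.

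$(iii)$ If $\alpha\le d-1$, the density of $\rho^y_t$ is bounded by a constant independent of $y$ and $t$.
\end{lemma}

\begin{proof}
$(i)$ Add an independent pair $(x(0),W)$ to the probability space. Then apply Lemma \ref{lem:collision} to $x-y$ and use Fubini's theorem.

$(ii)$ Replace $H*\rho$ by a given bounded Lipschitz field $v$. By Girsanov's theorem there is still no collision. By Pinsker's inequality, the marginals associated with two fields $v,v'$ satisfy $\|\rho_t-\rho'_t\|^2\le C\int_0^t\|v-v'\|_\infty^2ds$. Since $H$ is bounded, the Picard iteration converges to a unique fixed point. Each iterate is measurable and non-anticipative in $y$.

$(iii)$ We have $\dv K_\alpha=(d-1-\alpha)|x|^{-1-\alpha}\ge0$, so $\dv K^\delta\ge-C$ uniformly in $\delta$. For each path of $W$, the flow with drift $H*\rho^y+K^\delta(\cdot-y)$ has Jacobian at least $e^{-CT}$. It therefore sends $\mu_0$ to a density bounded by $e^{CT}\|\mu_0\|_\infty$. As $\delta\to0$, the corresponding process coincides with $x$ with probability tending to $1$.
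\end{proof}

We can now define the value of the mean-field problem,
\[
V(\e):=\inf\big\{\E[\mG_B(\rho^y)]+\e\,\mE(u)\big\},
\]
where the infimum runs over mean-field controls. If $\alpha\le d-1$, point $(iii)$ gives $c_0>0$ such that
\begin{equation}\label{c0}
V(\e)\ge c_0\quad\text{for all }\e>0,\qquad\text{when } f=0\text{ and } g=\mW_1(\cdot,\delta_0).
\end{equation}

\section{The mean-field limit for arbitrary singularities}

The herd feels the control only through $y=Y-\s_0B$. When $\s_0>0$, a control is thus a shift of the common noise, and its energy bounds the information it can use. Let $\delta_N:=N^{-1/2}\log(1+N)$ if $d=2$, and $\delta_N:=N^{-1/d}$ if $d\ge3$.

\begin{theorem}[Mean-field limit with common noise]\label{thm:entropy}
Let $\alpha>0$ and $\s_0>0$. There is $C$ such that, for every $N$ and every control,
\begin{equation}\label{rate}
\sup_{t\le T}\E\big[\mW_1(\rho_N(t),\rho^y_t)\big]\le C\Big(\delta_N+\sqrt{\mE(u)/N}\Big).
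\end{equation}
Consequently $V_N(\e_N)-V(\e_N)\to0$ whenever $N\e_N\to\infty$. If $f(t,\cdot)$ and $g$ are uniformly Lipschitz, then $|V_N(\e)-V(\e)|\le C(\delta_N+(\e N)^{-1/2})$.
\end{theorem}

\begin{proof}
Let $P$ be the law of $(y,x_1,\dots,x_N)$. Let $Q$ be the law under which $y=Y(0)-\s_0B$ and, given $y$, the $x_n$ are independent with law $P^y$. Let $h(t)$ be the relative entropy of $P$ with respect to $Q$ on $[0,t]$. Set
\[
B':=B-\frac1{\s_0}\int_0^\cdot u\,ds,\qquad W_n':=W_n+\frac1\s\int_0^\cdot H*(\rho_N-\rho^y)(x_n)\,ds .
\]
Then $y=Y(0)-\s_0B'$, and $x_n$ solves the SDE in \eqref{MKV} with $\rho=\rho^y$, driven by $W_n'$. By pathwise uniqueness, $(y,x)$ is a non-anticipative function of $(x(0),B',W')$. The same function, applied to $(x(0),B,W)$, has law $Q$. Hence \eqref{Follmer} gives
\[
h(t)\le\frac{\mE(u)}{\s_0^2}+\frac1{2\s^2}\int_0^t\E_P[D_s]\,ds,\qquad D_s:=\sum_n|H*(\rho_N(s)-\rho^y_s)(x_n(s))|^2 .
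\]
By convexity, exchangeability and Hoeffding's inequality conditionally on $(y,x_1)$, for small $c>0$ we have
\[
\E_Q[e^{cD_s}]\le\E_Q\big[\exp\big(cN|H*(\rho_N(s)-\rho^y_s)(x_1(s))|^2\big)\big]\le C .
\]
By \eqref{DV}, $c\,\E_P[D_s]\le h(s)+C$. Gr\"onwall's inequality yields $h(T)\le C(1+\mE(u))$.

Let $F:=\mW_1(\rho_N(t),\rho^y_t)$. Under $Q$ and given $y$, this is the distance between a measure and the empirical measure of $N$ independent samples from it. Its mean is at most $C\delta_N$ by \cite[Theorem 1]{FG}. Changing one sample changes it by at most $C/N$. The bounded differences inequality gives $\log\E_Q[e^{sF}]\le Cs\delta_N+Cs^2/N$ for $s>0$. Applying \eqref{DV} to $sF$ and optimizing in $s$ proves \eqref{rate}.

Every control is a mean-field control. Conversely, a mean-field control becomes a control once independent $X_n(0),W_n$ are added. Comparison with $u=0$ restricts both problems to $\mE(u)\le C/\e$. The statements on the values thus follow from \eqref{rate} and the uniform continuity of $f,g$.
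\end{proof}

Some restriction on the price is necessary, also in the Coulomb case.

\begin{prop}\label{prop:nonuniform}
For all $\alpha>0$ and $\s_0\ge0$, $\lim_{N\to\infty}\lim_{\e\to0}V_N(\e)=V_{\min}$. In particular, if $\alpha\le d-1$ and the cost is that of \eqref{c0}, then $V_N$ does not converge to $V$ uniformly in $\e$.
\end{prop}

\begin{proof}
Fix $N$. Two individuals never meet, since their difference is a Brownian motion in dimension $d\ge2$ plus a pathwise bounded drift. We claim that the herder can move a given $X_n$ close to any point, in an arbitrarily short time, while the others move arbitrarily little, with probability arbitrarily close to $1$.

Choose a segment from $X_n$ to a point near the target which contains no other individual. Let $e$ be its direction and $l$ its length, and fix a small $r>0$. First move the herder to $X_n-re$ along a path avoiding all individuals. If this is done fast enough, they hardly move. Then use $u=k(X_n-re-Y)$ for a time $lr^\alpha$. For large $k$, $X_n-Y$ stays as close to $re$ as we wish with high probability, so the drift of $X_n$ is $r^{-\alpha}e+O(1)$. As $r\to0$, $X_n$ travels along the segment. The others are at a positive distance from the segment and move by $o(1)$. This proves the claim. The parameters can be chosen from a countable set, as measurable functions of the configuration.

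At each time of a grid of mesh $h$, use the claim $N$ times to bring $\mu_N$ near a minimizer of $f(t,\cdot)$ among $N$-point empirical measures. Do the same for $g$ just before $T$, and take $u=0$ in between. While the herder rests, the drifts are bounded by $C\eta^{-\alpha}$ at distance at least $\eta$ from it. Each individual then moves by at most $2\eta+Ch\eta^{-\alpha}$ plus twice the oscillation of its noise, which is small for suitable $\eta$ and $h$. Finally, switch the control off when $\int|u|^2dt$ reaches a large constant, so that $\mE(u)<\infty$.

It follows that $\lim_{\e\to0}V_N(\e)$ is the analogue of $V_{\min}$ with minima over $N$-point empirical measures. This tends to $V_{\min}$ as $N\to\infty$.
\end{proof}

\section{The Fokker--Planck equation with an extra flux}

From now on $0<\alpha<1$, $p=2/\alpha$ and $\s_0\ge0$. We fix $\beta\in(\alpha,1)$.

\begin{definition}\label{def:ext}
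A \emph{triple} $(\rho,\nu,j)$ consists of $\rho\in C([0,T];\mP)$, a measure $\nu=\nu_t\,dt$ with $\nu_t\in\mP$, and a vector measure $j=w\nu$, such that $\rho_0=\mu_0$,
\[
\int_0^T\Theta_\alpha(\rho_t)\,dt<\infty,\qquad\mA(\nu,j):=\int_0^T\!\!\int_\T L(w)\,d\nu_t\,dt<\infty,
\]
and \eqref{FP} holds in the sense of distributions.

An \emph{extended control} is a progressively measurable random triple with $\E[\mA]<\infty$, on a filtered probability space on which $B$ is a Brownian motion. For $0\le\lambda<\infty$ we set
\[
U(\lambda):=\inf\E\big[\mG_B(\rho)+\lambda\mA(\nu,j)\big],
\]
the infimum running over extended controls. We let $U(\infty)$ be the infimum of $\E[\mG_B(\rho)]$ over those with $j=0$.
\end{definition}

The equation makes sense because $\|\rho_t\,K*\nu_t\|\le C\Theta_\alpha(\rho_t)$.

\begin{lemma}\label{lem:triple}
Every triple satisfies $\int_0^T\Theta_\beta(\rho_t)^p\,dt\le C(1+\mA(\nu,j))$. Two triples with the same $(\nu,j)$ coincide.
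\end{lemma}

\begin{proof}
Let $F:=\rho(H*\rho+K*\nu)+j$, so that $\|F_t\|\le C\Theta_\alpha(\rho_t)+\|j_t\|$. Duhamel's formula reads
\begin{equation}\label{duhamel}
\rho_t=P_t\mu_0-\int_0^t\dv P_{t-s}F_s\,ds .
\end{equation}
By \eqref{heat}, the integrable function $\Theta_\alpha(\rho_t)$ satisfies
\[
\Theta_\alpha(\rho_t)\le C+C\int_0^t(t-s)^{-(1+\alpha)/2}\big(\Theta_\alpha(\rho_s)+\|j_s\|\big)ds .
\]
The kernel is integrable. Iterating this Volterra inequality and using Young's inequality, we bound the $L^p(0,T)$ norm of $\Theta_\alpha(\rho_t)$ by a constant times that of $1+\|j_t\|$. The latter is at most $C(1+\mA)^{1/p}$. Using \eqref{heat} once more, with exponent $\beta$, gives the estimate.

For two triples with the same $(\nu,j)$, we have $\|F_t-F'_t\|\le C\Theta_\alpha(\rho_t-\rho'_t)$. The same argument gives $\Theta_\alpha(\rho_t-\rho'_t)=0$.
\end{proof}

The flux $j$ may be singular with respect to $\rho$, so it need not come from a velocity field. The next lemma reduces the problem to fluxes which do. We call an extended control \emph{regular} if $\rho_t$ has a density bounded by a deterministic constant and $\nu_t=\pi_t\rho_t$, where $\pi$ and $w$ are progressive processes with values in the continuous functions on $\T$, and
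\[
0<c\le\pi\le C,\qquad\EE\|w\|_\infty^p<\infty ,
\]
for deterministic constants $c,C$.

\begin{lemma}\label{lem:density}
For every extended control and every $\eta>0$, there is a regular one for which $\E[\mG_B]$ and $\E[\mA]$ are larger by at most $\eta$.
\end{lemma}

\begin{proof}
Let $A_t:=1+\|j_t\|+\Theta_\beta(\rho_t)$. By Lemma \ref{lem:triple}, $\EE[A^p]<\infty$. Let $(\rho^\delta,\nu^\delta,j^\delta):=P_\delta(\rho,\nu,j)$. Then $\rho^\delta$ solves \eqref{FP} with $\nu^\delta$ and the flux $j^\delta+e$, where
\[
e:=P_\delta\big[\rho(H*\rho+K*\nu)\big]-\rho^\delta(H*\rho^\delta+K*\nu^\delta).
\]
Writing $K=K^s+(K-K^s)$, we get $\|e_t\|\le(C_s\sqrt\delta+Cs^{\beta-\alpha})A_t$. Given $\theta\in(0,\frac12)$, choose $\delta\le\theta$ such that $\|e_t\|\le\theta A_t$.

We let the herder spend a fraction $\theta$ of its time producing $e$. This changes $K*\nu$, and the change must in turn be compensated. Fix $t$. The operator $\mK\ph:=\rho^\delta\,(|K|*\ph)$ has norm at most $C_0A$ on $L^1(\T)$, with $C_0$ independent of $\delta$. Define
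\[
G_0:=A+|j^\delta|+\frac{|e|}\theta+\mK\nu^\delta,\qquad G:=\sum_{k\ge0}(2C_0A)^{-k}\mK^kG_0,\qquad\tilde\nu:=\frac G{\|G\|_1}.
\]
Then $A\le\|G\|_1\le CA$ and $\mK G\le2C_0AG$. Splitting $|K|$ into a bounded part and a part which is small in $L^1$ gives $\|\mK\ph\|_\infty\le C_0\|\ph\|_\infty+C_\delta\|\ph\|_1$. So the series converges uniformly, and $\tilde\nu$ is continuous and bounded by a constant $C_{\delta,\theta}$. Set
\begin{gather*}
\tilde\jmath:=j^\delta+\frac e\theta+\rho^\delta K*(\nu^\delta-\tilde\nu),\\
\nu':=(1-\theta)\nu^\delta+\theta\tilde\nu,\qquad j':=(1-\theta)j^\delta+\theta\tilde\jmath .
\end{gather*}
Then $\rho^\delta K*\nu'+j'=\rho^\delta K*\nu^\delta+j^\delta+e$, so $(\rho^\delta,\nu',j')$ solves \eqref{FP}. Moreover $|\tilde\jmath|\le G_0+\mK\tilde\nu\le CA\tilde\nu$, with $C$ independent of $\delta,\theta$. The function $(\nu,j)\mapsto\nu L(j/\nu)$ is convex and one-homogeneous. Hence convolution does not increase $\mA$, and
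\[
\mA(\nu',j')\le\mA(\nu,j)+C\theta\int_0^TA_t^p\,dt .
\]

It remains to restore the initial datum. For $t\le\delta$ take $\hat\rho_t:=P_t\mu_0$, let $\hat\nu_t$ be the Lebesgue measure, and let $\hat\jmath:=-\hat\rho(H*\hat\rho+K*\hat\nu)$. This adds $O(\delta)$ to $\mA$. For $t>\delta$ take $(\hat\rho,\hat\nu,\hat\jmath)_t:=(\rho^\delta,\nu',j')_{t-\delta}$. The densities of $\hat\rho$ and $\hat\nu$ are continuous and lie between two positive constants, and $\|j'_t\|_\infty\le C_{\delta,\theta}A_t$. So this extended control is regular. As $\theta\to0$, $\hat\rho\to\rho$ in $C([0,T];\mP)$ almost surely, and the lemma follows.
\end{proof}

\section{Clusters and the nearest individual}

In this section we consider controls with
\begin{equation}\label{budget}
\ell^2\mE(u)\le\Lambda,\qquad\ell=N^{-1/\alpha}.
\end{equation}
Constants may depend on $\beta$ and $\Lambda$, but not on $N$ or $u$. Let $n_*(t)$ be the smallest index minimizing $|Z_n(t)|$, and let $Z:=Z_{n_*}$. Set
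\[
\Phi:=\frac1N\sum_n|Z_n|^{-\alpha},\qquad\bar\Phi:=\EE[\Phi],\qquad\Pi_r:=\#\{i<k:\ |x_i-x_k|\le r\}.
\]
We have $\Phi\ge c>0$ and $\sum_n|b_n|\le CN\Phi$. By Lemma \ref{lem:collision}, $\bar\Phi<\infty$. Counting pairs, we also see that
\begin{equation}\label{count}
\text{a ball of radius $r$ contains at most $1+\sqrt{2\Pi_{2r}}$ individuals.}
\end{equation}

\begin{lemma}[Cluster estimate]\label{lem:cluster}
For all $r>0$, $\EE\big[\sqrt{\Pi_r}\big]\le CN\bar\Phi\,r^\beta$.
\end{lemma}

\begin{proof}
Fix a large $A$; in this proof $C$ does not depend on $A$. Let $r\le1/A$, $R:=Ar$, $t\in[0,T]$ and $s:=(t-R^2)_+$. We compare $x_n(t)$ with
\[
x_n':=x_n(s)+\s(W_n(t)-W_n(s)).
\]
Call $n$ \emph{pushed} if $\int_s^t|b_n|>r$, and let $k(t)$ be the number of pushed individuals. Since $k\le r^{-1}\int_s^t\sum_n|b_n|$, we have
\begin{equation}\label{pushed}
\EE[k]\le CA^2rN\bar\Phi .
\end{equation}
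Let $\Pi'$ be the number of pairs with $|x_i'-x_n'|\le4r$. Two unpushed individuals within distance $2r$ at time $t$ are counted in $\Pi'$. So a pushed individual has at most $1+\sqrt{2\Pi'}$ unpushed ones within distance $r$. Therefore
\begin{equation}\label{pairs}
\Pi_r(t)\le\Pi'+k\big(1+\sqrt{2\Pi'}\big)+\frac{k^2}2\le\big(\sqrt{\Pi'}+2k\big)^2 .
\end{equation}

If $s=0$, the $x_n'$ are independent with bounded densities, so $\E\sqrt{\Pi'}\le CNr^{d/2}\le CNr$. If $s>0$, the Gaussian bound on the heat kernel gives
\[
\mathbb P\big(|x_i'-x_n'|\le4r\,\big|\,\mF_s\big)\le CA^{-d}\exp\big(-c|x_i(s)-x_n(s)|^2/R^2\big).
\]
We sum over pairs, grouped by their dyadic distance at time $s$. By Jensen's inequality and $d\ge2$,
\[
\E\sqrt{\Pi'}\le CA^{-1}\sum_{m\ge0}e^{-c4^m}\,\E\sqrt{\Pi_{2^mR}(s)} .
\]
Let $Q(r):=r^{-\beta}\EE[\sqrt{\Pi_r}]$. Integrating in $t$ and using \eqref{pushed} and \eqref{pairs}, we get
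\[
Q(r)\le CA^{\beta-1}\sup_{r'\ge r}Q(r')+CA^2N\bar\Phi,\qquad r\le1/A .
\]
For $r\ge1/A$ we trivially have $Q(r)\le TAN$. Choose $A$ with $CA^{\beta-1}\le\frac12$. For each $r_1>0$, the supremum of $Q$ over $r\ge r_1$ is finite and can be absorbed. The resulting bound does not depend on $r_1$.
\end{proof}

By \eqref{count} and a dyadic decomposition, the lemma controls all individuals but the nearest one:
\begin{equation}\label{secondary}
\EE\Big[\frac1N\sum_{n\ne n_*}|Z_n|^{-\alpha}\one_{|Z_n|\le\delta}\Big]\le C\bar\Phi\,\delta^{\beta-\alpha}.
\end{equation}
The process $Z$ jumps when $n_*$ changes. The next lemma replaces It\^o's formula for it.

\begin{lemma}\label{lem:ito}
Let $\chi\in C_c^\infty(\R^d)$ be nonnegative and supported in $\{|z|\le R\}$. Let $r\le1/(4R)$ and $\kappa:=\sqrt{\Pi_{2Rr}}$. There are a process $\Psi$ with $0\le\Psi\le C$ and a continuous martingale $M$ such that
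\[
r^2d\Psi=\Big\{\frac a2\Delta\chi(Z/r)-r\,u\cdot\nabla\chi(Z/r)+\mathcal R\Big\}dt+dM,
\]
where, with $C$ depending on $\chi$,
\[
|\mathcal R|\le C\big(\kappa+r|u|\sqrt\kappa+rN\Phi\big),\qquad d\la M\ra\le Cr^2(1+\kappa)\,dt .
\]
\end{lemma}

\begin{proof}
Let $F$ be smooth and nondecreasing, with $F(s)=s$ for $s\le\max\chi+1$ and $F$ constant for $s\ge\max\chi+2$. Write $\chi_n,\nabla\chi_n,\Delta\chi_n$ for the values of $\chi,\nabla\chi,\Delta\chi$ at $Z_n/r$, and set $\Psi:=F(\sum_n\chi_n)$. By \eqref{moving}, the drift of $r^2\Psi$ is
\[
F'\sum_n\Big(\frac a2\Delta\chi_n+r(b_n-u)\cdot\nabla\chi_n\Big)+\frac{F''}2\Big(\s^2\sum_n|\nabla\chi_n|^2+\s_0^2\Big|\sum_n\nabla\chi_n\Big|^2\Big),
\]
and $dM=rF'\sum_n\nabla\chi_n\cdot(\s\,dW_n+\s_0\,dB)$. The terms containing $b_n$ are at most $CrN\Phi$.

Let $k$ be the number of $n$ with $|Z_n|\le Rr$. Since $\chi\ge0$ has bounded second derivatives, $|\nabla\chi|^2\le C\chi$. Wherever $F'$ or $F''$ is nonzero, it follows that $\sum_n|\nabla\chi_n|^2\le C$ and $|\sum_n\nabla\chi_n|\le C\sqrt k$. With \eqref{count}, this gives the bound on $\la M\ra$.

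If $k\le1$, the remaining drift is exactly $\frac a2\Delta\chi(Z/r)-ru\cdot\nabla\chi(Z/r)$. If $k\ge2$, both this expression and the remaining drift are bounded by $C(k+r|u|\sqrt k)$, and $k\le C\kappa$ by \eqref{count}.
\end{proof}

\begin{prop}\label{prop:apriori}
There is $N_0$ such that, for $N\ge N_0$ and every control satisfying \eqref{budget},
\begin{equation}\label{nearest}
\bar\Phi\le C,\qquad\EE\big[|Z/\ell|^{-\alpha}\one_{|Z|\le\eta\ell}\big]\le C\eta^{\beta-\alpha}\quad\text{for }\eta\le1 .
\end{equation}
The processes $\Phi$ are uniformly integrable with respect to $dt\otimes\mathbb P$. Moreover, for every $R>0$,
\begin{equation}\label{isolated}
\EE\big[\sqrt{\Pi_{R\ell}}\big]\le CR^\beta N\ell^\beta\longrightarrow0\qquad\text{as }N\to\infty .
\end{equation}
\end{prop}

\begin{proof}
Note that $N\ell^\beta=N^{1-\beta/\alpha}\to0$. For $R>2$, let $\chi$ be the radial solution of
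\[
\frac a2\Delta\chi=-\zeta+(2/R)^d\,\zeta(2\,\cdot/R)
\]
which vanishes for $|z|\ge R$. It exists because the right-hand side has integral zero. It is radially nonincreasing, hence nonnegative.

Let $\omega(r):=\EE[\one_{|Z|\le r}]$. For $r\le\ell$ and $N$ large, take expectations in Lemma \ref{lem:ito}. We use
\[
r|u||\nabla\chi(Z/r)|\le R^{-d}\one_{|Z|\le Rr}+C_Rr^2|u|^2,\qquad r|u|\sqrt\kappa\le r^2|u|^2+\kappa,
\]
together with \eqref{budget} and Lemma \ref{lem:cluster}. The result is
\[
\omega(r)\le(2^d+1)R^{-d}\omega(Rr)+C_R\big((r/\ell)^2+N\bar\Phi r^\beta\big).
\]
Fix $R$ with $(2^d+1)R^{\beta-d}\le\frac12$. Iterating until the radius exceeds $\ell$, and using $\omega\le T$, we obtain
\[
\omega(r)\le C(r/\ell)^\beta(1+N\ell^\beta\bar\Phi).
\]
A dyadic sum gives the second bound in \eqref{nearest}, with the additional factor $1+N\ell^\beta\bar\Phi$. Since $N^{-1}|Z|^{-\alpha}=|Z/\ell|^{-\alpha}$, combining this with \eqref{secondary} gives, for $\eta\le1$ and $\delta>0$,
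\begin{equation}\label{UI}
\EE\big[(\Phi-\eta^{-\alpha}-\delta^{-\alpha})_+\big]\le C\eta^{\beta-\alpha}(1+N\ell^\beta\bar\Phi)+C\delta^{\beta-\alpha}\bar\Phi .
\end{equation}
Take $\eta=1$, $\delta$ small and $N$ large. The terms containing $\bar\Phi$ can then be absorbed, so $\bar\Phi\le C$. Now \eqref{nearest} follows, \eqref{UI} gives uniform integrability, and Lemma \ref{lem:cluster} gives \eqref{isolated}.
\end{proof}

\section{Optimal control for discrete and limit problems}

To a control we associate the measures on $[0,T]\times\T$
\[
\nu_N:=\delta_{y(t)}\,dt,\qquad j_N:=\frac1NK(Z(t))\,\delta_{y(t)}\,dt .
\]
Thus $j_N$ is the flux carried by the nearest individual. We start with the lower bound.

\begin{prop}[Compactness and liminf inequality]\label{prop:liminf}
Let $(u_N)$ be controls satisfying \eqref{budget}. Every subsequence has a further subsequence along which $(\rho_N,\nu_N,j_N,B)$ converges in law to an extended control $(\rho,\nu,j,B)$. Along it,
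\[
\E[\mA(\nu,j)]\le\liminf_N\ell^2\mE(u_N).
\]
\end{prop}

\begin{proof}
We divide the proof into three steps.

\medskip
$(i)$ \emph{Compactness.} For smooth $\ph$, the process $\la\rho_N,\ph\ra$ has a martingale part with bracket $O(1/N)$ and a drift bounded by $C\Phi$. By uniform integrability, $\rho_N$ is tight in $C([0,T];\mP)$. The total variation of $j_N$ and the variable $e_N:=\frac{\ell^2}2\int_0^T|u_N|^2dt$ are bounded in $L^1$. We represent $j_N$ by the positive and negative parts of its components, and give measures the weak topology. Along a subsequence, $(\rho_N,\nu_N,j_N,e_N,B)$ then converges in law to some $(\rho,\nu,j,e,B)$. We have $\rho_0=\mu_0$, $\nu=\nu_t\,dt$ and $\E[e]\le\liminf\ell^2\mE(u_N)$.

The increments of $B$ after time $t$ are independent of the restriction of $(\rho_N,\nu_N,j_N,B)$ to $[0,t)$. This property passes to the limit. So $B$ is a Brownian motion for the filtration generated by the limit.

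By \eqref{count}, Lemma \ref{lem:cluster} and Fatou's lemma, $\EE\big[\sup_z\rho(\{|x-z|<r\})\big]\le Cr^\beta$. Hence $\EE[\Theta_{\beta'}(\rho)]<\infty$ for all $\beta'<\beta$.

\medskip
$(ii)$ \emph{The equation.} Apply It\^o's formula to $\la\rho_N,\ph\ra$ for a smooth function $\ph(t,x)$. The only singular term is $\frac1N\sum_nK(Z_n)\cdot\nabla\ph(x_n)$. We write it as
\[
\la\rho_N,K^\delta(\cdot-y)\cdot\nabla\ph\ra+\frac1NK(Z)\cdot\nabla\ph(y)+\mathrm{err}.
\]
The nearest individual contributes at most $C_\delta/N$ to the error, because $|K(Z)||Z|$ is bounded. The others contribute at most $C\delta^{\beta-\alpha}$ to $\EE|\mathrm{err}|$, by \eqref{secondary}. After integration in time, the remaining terms of It\^o's formula are a vanishing martingale and continuous functions of $(\rho_N,\nu_N,j_N)$. We let $N\to\infty$, and then $\delta\to0$ using the bound on $\Theta_{\beta'}(\rho)$ for some $\beta'>\alpha$. This gives \eqref{FP} almost surely.

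\medskip
$(iii)$ \emph{The cost of the flux.} Let $K_{\alpha,\eta}\in C_c^\infty(\R^d\setminus\{0\})$ be $K_\alpha$ times a cut-off with values in $[0,1]$, equal to $1$ on $\{\eta\le|z|\le1/\eta\}$. Then $|K_\alpha-K_{\alpha,\eta}|\le\eta^\alpha+\eta^{1-\alpha}|z|^{-1}$. By \eqref{hardy}, $E(\xi\cdot K_{\alpha,\eta})\to L^*(\xi)$ as $\eta\to0$. By \eqref{nearest}, for large $N$,
\begin{equation}\label{cut}
\EE\big|N^{-1}K(Z)-K_{\alpha,\eta}(Z/\ell)\big|\le C(\eta^{\beta-\alpha}+\eta^\alpha).
\end{equation}

Fix $\xi\in\R^d$. Let $\chi$ be given by Lemma \ref{lem:corrector} for $q=\xi\cdot K_{\alpha,\eta}$ and $E=E(q)+\eta$. Since $|\ell u_N+\nabla\chi|^2\ge0$, we have
\begin{equation}\label{pointwise}
\xi\cdot K_{\alpha,\eta}(Z/\ell)\le E+\frac{\ell^2}2|u_N|^2-D,\qquad D:=\frac a2\Delta\chi(Z/\ell)-\ell u_N\cdot\nabla\chi(Z/\ell).
\end{equation}
We claim that $\int_0^T\theta(t,y(t))D\,dt\to0$ in $L^1$ for every smooth $\theta$. Lemma \ref{lem:ito} with $r=\ell$ gives $D\,dt=\ell^2d\Psi-\mathcal R\,dt-dM$. By \eqref{budget}, \eqref{isolated} and $N\ell\to0$, we have $\EE|\mathcal R|\to0$ and $\E\la M\ra_T\le C\ell^2$. Finally, writing $\theta$ for $\theta(t,y(t))$, integration by parts gives
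\[
\ell^2\int_0^T\theta\,d\Psi=\ell^2[\theta\Psi]_0^T-\ell^2\int_0^T\Psi\,d\theta-\la\theta,M\ra_T .
\]
This is $O(\ell)$ in $L^1$, because $\EE|u_N|\le C/\ell$. The claim follows.

Now take a finite smooth partition of unity $(\theta_i)$ on $[0,T]\times\T$ and vectors $\xi_i$. Multiply \eqref{pointwise} for $\xi_i$ by $\theta_i(t,y(t))$, sum over $i$ and integrate in time. Using \eqref{cut}, let $N\to\infty$ and then $\eta\to0$. We obtain, almost surely,
\[
\sum_i\int\theta_i\,\xi_i\cdot dj-\sum_iL^*(\xi_i)\int\theta_i\,d\nu\le e .
\]
Refining the partition and using separability, we get, almost surely,
\[
\int\xi\cdot dj-\int L^*(\xi)\,d\nu\le e\qquad\text{for all }\xi\in C([0,T]\times\T;\R^d).
\]
By \eqref{L}, $L^*$ is a multiple of $|\xi|^{p'}$ with $p'=p/(p-1)$. So $j$ is a bounded functional on $L^{p'}(\nu)$. It follows that $j=w\nu$ with $\int L(w)\,d\nu\le e$. Progressive versions of $\nu_t$ and $j_t$ are obtained by taking left derivatives in time.
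\end{proof}

We now show that the lower bound can be achieved.

\begin{prop}[Recovery sequence]\label{prop:recovery}
For every regular extended control $(\rho,\nu,j)$ there are controls $u_N$ such that $\rho_N\to\rho$ in probability in $C([0,T];\mP)$ and
\[
\limsup_N\ell^2\mE(u_N)\le\E[\mA(\nu,j)] .
\]
\end{prop}

\begin{proof}
We add to the probability space independent initial data, idiosyncratic noises and a sequence of uniform random variables. For $m\in\mP$, write $m^\pi:=\pi m/\la m,\pi\ra$. With this notation $\nu=\rho^\pi$ and $j=w\rho^\pi$.

\medskip
$(i)$ \emph{The strategy.} In this step and the next, $(\pi,w)$ is any adapted pair which is constant on the intervals of a dyadic partition of $[0,T]$, takes finitely many values among the continuous functions, and satisfies $c\le\pi\le C$. Fix $\eta>0$. By \eqref{L} and compactness, we can assign to each value $v$ of $w$ an element $\psi_v$ of a finite subset of $\mathcal S$, measurably in $v$, so that
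\[
\Big|\int K_\alpha\psi_v^2-v\Big|<\eta,\qquad\frac{a^2}2\|\nabla\psi_v\|_2^2<L(v)+\eta .
\]
Since $\alpha<1$, we can choose a dyadic time step $h=h_N$ with
\[
h/\ell\to\infty,\qquad Nh\to0 .
\]
At time $t_k=kh$, use a fresh uniform variable to select an individual $n=n_k$ with probability proportional to $\pi_{t_k}(x_n(t_k))$. Let $z_k:=x_n(t_k)$ and $\psi:=\psi_{w_{t_k}(z_k)}$. Lift $Z_n$ continuously to $\R^d$, starting from its representative in $[-\frac12,\frac12)^d$. On $[t_k,t_{k+1})$ use the feedback
\[
u:=b_n-\frac a\ell\nabla\log\psi(Z_n/\ell).
\]
By \eqref{moving}, $\hat Z_s:=Z_n(t_k+\ell^2s)/\ell$ solves \eqref{diffusion}. This diffusion does not hit points. So $u$ is pathwise bounded, and Lemma \ref{lem:collision} excludes collisions with the other individuals. The closed-loop system is therefore well posed.

\medskip
$(ii)$ \emph{Its effect.} Apply Lemma \ref{lem:ergodic} with $\tau_N=h/\ell^2$. Let $\E_k$ be the conditional expectation at time $t_k$, after the selection. Uniformly in $k$,
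\begin{align*}
&\E_k\Big|\frac1h\int_{t_k}^{t_{k+1}}\frac1NK(Z_n)\,dt-w_{t_k}(z_k)\Big|\le\eta+o(1),\\
&\E_k\Big[\frac1h\int_{t_k}^{t_{k+1}}\frac{\ell^2}2|u|^2dt\Big]\le L(w_{t_k}(z_k))+\eta+o(1),\\
&\E_k\Big[\frac1h\int_{t_k}^{t_{k+1}}\one_{|Z_n|>R\ell}\,dt\Big]\le\int_{|z|>R}\psi^2+o(1),\\
&\E_k\Big[\sup_{[t_k,t_{k+1}]}|x_n-z_k|\Big]\le C(Nh+\sqrt h)=o(1).
\end{align*}
In the second line we used that the mean of $\ell^2|b_n|^2$ over the step is $O(\ell^2N^2)=o(1)$. That line shows that \eqref{budget} holds, so Proposition \ref{prop:apriori} applies.

The selected individual is the nearest one unless $|Z_n|>R\ell$ or $\Pi_{2R\ell}\ge1$. By the third line and \eqref{isolated}, the two individuals differ on a set of vanishing $dt\otimes\mathbb P$ measure. Since $\Phi$ is uniformly integrable, we may replace $Z$ by $Z_n$ in the definition of $j_N$. So, for smooth $\ph$ and with errors measured in $L^1$,
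\[
\int\ph\,d\nu_N=h\sum_k\ph(t_k,z_k)+o(1),\qquad\int\ph\,dj_N=h\sum_k(\ph w)(t_k,z_k)+O(\eta)+o(1).
\]
Just before the selection, $z_k$ has conditional law $\rho_N^\pi(t_k)$. Replacing each summand by its conditional mean produces a martingale error of variance $O(h)$. By tightness of $\rho_N$ in $C([0,T];\mP)$, the resulting Riemann sums can be replaced by integrals. We conclude that
\begin{equation}\label{effect}
\begin{aligned}
&\int\ph\,d\nu_N=\int_0^T\la\rho_N^\pi,\ph\ra\,dt+o(1),\\
&\int\ph\,dj_N=\int_0^T\la\rho_N^\pi,\ph w\ra\,dt+O(\eta)+o(1),\\
&\ell^2\mE(u_N)\le\EE\la\rho_N^\pi,L(w)\ra+T\eta+o(1).
\end{aligned}
\end{equation}
Here the term $O(\eta)$ is at most $T\|\ph\|_\infty\eta$.

\medskip
$(iii)$ \emph{Identification of the limit.} Return to the pair $(\pi,w)$ of the given regular control. Taking delayed time averages and quantizing, we approximate it in $L^p(\Omega\times[0,T];C(\T))$ by pairs $(\pi^i,w^i)$ as in step $(i)$. Use the strategy for $(\pi^i,w^i)$ and $\eta=1/i$, where $i=i(N)\to\infty$ slowly enough. Then \eqref{effect} holds for $(\pi,w)$ itself with $\eta=0$, for a countable dense set of functions $\ph$. In particular \eqref{budget} holds.

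Apply Proposition \ref{prop:liminf}, keeping $(\rho,\pi,w)$ among the converging variables. Any limit $(\bar\rho,\bar\nu,\bar\jmath)$ of $(\rho_N,\nu_N,j_N)$ is a triple with $\bar\nu=\bar\rho^\pi$ and $\bar\jmath=w\bar\rho^\pi$.

Let $D_t:=\|\bar\rho_t-\rho_t\|$, so that $\|\bar\nu_t-\nu_t\|\le CD_t$. We write
\[
\bar\rho\,K*\bar\nu-\rho\,K*\nu=\bar\rho\,K*(\bar\nu-\nu)+(\bar\rho-\rho)\,K*\nu
\]
and note that $K*\nu$ is bounded. By \eqref{duhamel} and \eqref{heat} with exponent $0$,
\[
D_t\le C\int_0^t(t-s)^{-1/2}c_sD_s\,ds,\qquad c_s:=1+\Theta_\alpha(\bar\rho_s)+\|w_s\|_\infty .
\]
By Lemma \ref{lem:triple}, $c\in L^p(0,T)$ almost surely. Since $p>2$, H\"older's inequality gives $D_t^p\le C\int_0^tc_s^pD_s^p\,ds$, so $D=0$.

Hence $\rho_N\to\rho$ in probability. The last line of \eqref{effect} and dominated convergence give the bound on the energy.
\end{proof}

We can now prove the main result.

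\begin{theorem}[The critical price and the limit problem]\label{thm:main}
Under Assumptions \ref{ass}, let $0<\alpha<1$. Let $\e_N>0$ satisfy $\e_N\to0$ and $\e_NN^{2/\alpha}\to\lambda\in[0,\infty]$. The following facts hold.

\medskip
$(i)$ $\lim_{N\to\infty}V_N(\e_N)=U(\lambda)$.

\medskip
$(ii)$ Let $\lambda>0$, and let $u_N$ be controls whose cost exceeds $V_N(\e_N)$ by $o(1)$. Then the laws of $(\rho_N,B)$ are tight, and each limit point comes from an extended control which attains $U(\lambda)$.

\medskip
$(iii)$ $U(0)=V_{\min}$ and $U(\infty)=\lim_{\e\to0}V(\e)$.

\medskip
$(iv)$ $V_N(\e_N)-V(\e_N)\to0$ for all continuous costs $f,g$ if and only if $\lambda=\infty$.
\end{theorem}

\begin{proof}
We begin with $(iii)$. Clearly $U(0)\ge V_{\min}$. For the converse, take a fine time grid $(t_k)$ and smooth densities $\gamma_k$ which nearly minimize $f(t_k,\cdot)$. On $[t_k,t_k+\delta]$, let $\rho$ move linearly from its current value to $\gamma_k(\cdot+\s_0B(t_k))$, and then keep it constant. On $[T-\delta,T]$, do the same with a near minimizer of $g$. Let $\nu_t$ be the Lebesgue measure and
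\[
j:=\frac{\s^2}2\nabla\rho-\rho(H*\rho+K*\nu)-\nabla\Delta^{-1}\partial_t\rho .
\]
This flux is bounded, so $(\rho,\nu,j)$ is an extended control. If the grid is fine and $\delta$ is small, $\E[\mG_B(\rho)]$ is as close to $V_{\min}$ as we wish.

Next, $V(0+):=\lim_{\e\to0}V(\e)$ is the infimum of $\E[\mG_B(\rho^y)]$ over mean-field controls. By Lemma \ref{lem:MF}$(iii)$ and It\^o's formula, $(\rho^y,\delta_{y(t)}dt,0)$ is an extended control. Hence $U(\infty)\le V(0+)$.

Conversely, let $(\rho,\nu,0)$ be an extended control. At each time $t_k=kh$, $k\ge1$, sample a point $z_k$ from $\frac1h\int_{t_{k-1}}^{t_k}\nu_s\,ds$. Move the herder along a shortest segment to $z_k+\s_0B(t_k)$ in time $h^2$, and let it rest until $t_{k+1}$. This is a mean-field control; call $y_h$ its path in the moving frame. The sampling error is a martingale of variance $O(h)$, so $\delta_{y_h(t)}dt\to\nu$ in probability, and almost surely along a subsequence. The densities $\rho^{y_h}$ are uniformly bounded and $K\in L^1$. These paths are therefore equicontinuous in $\mP$, and each limit point forms a triple with $(\nu,0)$. By Lemma \ref{lem:triple}, $\rho^{y_h}\to\rho$. Hence $V(0+)\le\E[\mG_B(\rho)]$, and $(iii)$ is proved.

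\medskip
We turn to the upper bound in $(i)$. If $\lambda<\infty$, write $\e_N\mE=(\e_NN^{2/\alpha})\,\ell^2\mE$. Lemma \ref{lem:density} and Proposition \ref{prop:recovery} then give $\limsup V_N(\e_N)\le U(\lambda)$.

If $\lambda=\infty$, use a fixed mean-field control $u$ in the discrete system. Then $\e_N\mE(u)\to0$ and $\ell^2\mE(u)\to0$. By Proposition \ref{prop:liminf}, applied jointly with $y$, every limit is a triple with $\nu=\delta_{y(t)}dt$ and $j=0$. By Lemma \ref{lem:triple}, its first component is $\rho^y$. So $\limsup V_N(\e_N)\le V(0+)=U(\infty)$.

\medskip
The lower bound in $(i)$ is immediate for $\lambda=0$, since $V_N\ge V_{\min}=U(0)$. Let $\lambda>0$ and let $u_N$ be as in $(ii)$. Since $\mG$ is bounded, $\e_N\mE(u_N)\le C$. So \eqref{budget} holds, and $\ell^2\mE(u_N)\to0$ if $\lambda=\infty$. By Proposition \ref{prop:liminf}, every subsequence has a further subsequence converging to an extended control, with $j=0$ if $\lambda=\infty$. Its cost is at most $\liminf V_N(\e_N)$ along that subsequence. Together with the upper bound, this proves $(i)$ and $(ii)$.

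\medskip
If $\lambda=\infty$, the convergence in $(iv)$ follows from $(i)$ and $(iii)$. If $\lambda<\infty$, take $f=0$ and $g=k\,\mW_1(\cdot,\delta_0)$ with $k>0$. By \eqref{c0}, $V(\e)\ge kc_0$ for all $\e$. By $(iii)$, there is an extended control, independent of $k$, with $\E[\mG_B]\le kc_0/2$. Thus $U(\lambda)\le kc_0/2+C\lambda$, which is smaller than $kc_0$ for large $k$.
\end{proof}

In particular, the task which is impossible in the mean-field model has a precise order of cost for a finite herd.

\begin{corollary}[Energy needed to gather the herd]
Let $0<\alpha<1$ and $0<\eta<c_0$, with $c_0$ as in \eqref{c0}. There are $c,C>0$ such that, for all large $N$,
\[
cN^{2/\alpha}\le\inf\big\{\mE(u):\ \E[\mW_1(\mu_N(T),\delta_0)]\le\eta\big\}\le CN^{2/\alpha}.
\]
\end{corollary}

\begin{proof}
Take the cost of \eqref{c0}. The upper bound follows from $U(0)=0$, Lemma \ref{lem:density} and Proposition \ref{prop:recovery}. If the lower bound failed, Proposition \ref{prop:liminf} would give an extended control with $j=0$ and cost at most $\eta$. This contradicts $U(\infty)=V(0+)\ge c_0$.
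\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968).
\bibitem{ACS} G. Ascione, D. Castorina, F. Solombrino, Mean-field sparse optimal control of systems with additive white noise, SIAM J. Math. Anal. 55 (2023).
\bibitem{BMN} A. Bressan, M. Mazzola, K. T. Nguyen, Approximation of sweeping processes and controllability for a set valued evolution, SIAM J. Control Optim. 57 (2019).
\bibitem{DPT} M. F. Djete, D. Possama\"i, X. Tan, McKean--Vlasov optimal control: limit theory and equivalence between different formulations, Math. Oper. Res. 47 (2022).
\bibitem{DG} J. Dorsz, O. Glass, Exact controllability of the vortex system by means of a single vortex, arXiv:2209.06483.
\bibitem{Ev} L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).
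\bibitem{FJLN} C. Fiedler, J. Jackson, D. Lacker, J. Niles-Weed, The mean-field limit of online stochastic vector balancing, arXiv:2605.14149.
\bibitem{FPR} M. Fornasier, B. Piccoli, F. Rossi, Mean-field sparse optimal control, Philos. Trans. Roy. Soc. A 372 (2014).
\bibitem{FG} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015).
\bibitem{Ho} C. J. Holland, A new energy characterization of the smallest eigenvalue of the Schr\"odinger equation, Comm. Pure Appl. Math. 30 (1977).
\bibitem{JW} P.-E. Jabin, Z. Wang, Mean field limit and propagation of chaos for Vlasov systems with bounded forces, J. Funct. Anal. 271 (2016).
\bibitem{La17} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, SIAM J. Control Optim. 55 (2017).
\bibitem{La18} D. Lacker, On a strong form of propagation of chaos for McKean--Vlasov equations, Electron. Commun. Probab. 23 (2018).
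\bibitem{LdB} A. Lama, M. di Bernardo, Shepherding control and herdability in complex multiagent systems, arXiv:2307.16797.
\bibitem{LS} G. La Scala, Optimal control of mean-field limit of multiagent systems with and without common noise, arXiv preprint, May 2025.
\bibitem{Le} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013).
\bibitem{MNR} L. Mertz, V. Nersesyan, M. Rissel, Controllability and exponential mixing in singular interacting particle systems, arXiv:2607.08435.
\bibitem{Mu} S. Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062.
\bibitem{SDL} E. Sartor, F. D\"orfler, N. Lanzetti, Sparse optimal control of non-local continuity equations in the Wasserstein space, arXiv:2603.00373.
\bibitem{TT} W. Tang, L.-C. Tsai, Optimal surviving strategy for drifted Brownian motions with absorption, Ann. Probab. 46 (2018).
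\bibitem{vdM} S. van der Meer, Stochastic cooling and the accumulation of antiprotons, Rev. Modern Phys. 57 (1985).
\end{thebibliography}

\end{document}
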